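\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Reg}{Reg}

\title{The Achievable Sliding-Window Local Regrets\\ in Nonconvex Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aydore, Dicker and Foster evaluate an online forecaster with nonconvex losses by how much a projected shift of its forecasts would have helped, to first order, over a sliding window. They asked how this local regret behaves at the boundary of the feasible set and which algorithms are optimal for it. We determine the optimal guarantees for all windows simultaneously, up to absolute constants, both for their regret and for the more general proximal regret. The guarantees that are achievable on general convex sets correspond to partitions of time into blocks: the regret within a window is the length of its longest block plus its number of blocks. Gradient descent with preset step sizes, keeping one iterate per step size, achieves each of them. Every algorithm is dominated by one of them, already in dimension $O(\log T)$. In particular, strongly adaptive algorithms do not exist for these regrets. The best bound of the form $A\sqrt w$ for all window lengths $w\le T$ has $A=\Theta(T^{1/6})$, whereas ordinary regret allows $A=O(\sqrt{\log T})$.
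\end{abstract}

\section{Introduction}

A forecasting model that is updated online should leave no room for a simple systematic correction, either in the long run or over the recent past. This requirement makes sense for nonconvex models, where competing with the best fixed parameter is intractable. Following the gradient-based regret of Hazan, Singh and Zhang \cite{HSZ}, Aydore, Dicker and Foster \cite{ADF} turned it into a local regret. The correction adds a fixed vector to every forecast and projects back to the feasible set, and its first-order benefit is measured on a sliding window; see also \cite{AZF}. They bounded this regret for gradient descent at interior points, in three scenarios with different step sizes and window lengths. They conjectured that more efficient algorithms exist, and left open both the boundary and the design of optimal algorithms.

The same corrections have since become important in learning and games. Cai et al.\ \cite{Cai24} used them to obtain tractable equilibria in nonconcave games, and without constraints they give the gradient equilibrium of \cite{AJT}. Gradient descent is now known to compete with all proximal maps \cite{Cai25} and with smooth gradient fields \cite{Ahu,SFJ}. For a step size $\eta$ and a window of length $w$, all these bounds have the form $1/\eta+\eta w$. Each step size therefore gives the rate $\sqrt w$ at only one time scale.

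For ordinary convex regret, this limitation can be removed. Adaptive and strongly adaptive algorithms are nearly optimal on all windows at once \cite{HS,DGS,JOWW}. The same is true for finite families of corrections \cite{BM}, and Lee et al.\ \cite{LHJT} recently obtained strongly adaptive bounds for gradient equilibrium. The classical obstruction to strong adaptivity is bandit feedback \cite{DGS}. With full information, one would thus expect gradient descent to be far from optimal on sliding windows.

We prove that it is optimal. For every online algorithm there is a version of gradient descent, with step sizes fixed in advance, whose worst-case regret is at most a constant times larger \emph{within every window}. If the guarantee depends only on the length of the window, plain gradient descent with a constant step size suffices. The reason is that every window with a nontrivial guarantee forces a constant amount of regret on any window that contains it, and these costs add up. We know of no earlier lower bound that relates different windows for these regrets.

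The lower bound is the main contribution. It uses Assouad's method \cite{Tsy}, and it shares with lower bounds for swap regret and calibration \cite{BM,Peng} the idea of forcing distinct forecasts so that their errors cannot cancel. Those bounds allow the correction to act arbitrarily at each forecast. Here a single shift must collect all the errors, and the learner must be unable to repair them later. Our upper bound builds on the potential argument of \cite{ADF,Cai24,Cai25}.

\section{Setting}

Let $\T=\{1,\dots,T\}$ with $T\ge2$, and let $\K\subset\R^d$ be compact and convex with diameter $M>0$. In round $t$ the algorithm chooses $x_t\in\K$ and then sees the whole loss function $f_t:\R^d\to\R$. Losses are differentiable, possibly nonconvex, and satisfy $\|\nabla f_t\|\le G$ on $\K$. The \emph{instance} $f=(f_1,\dots,f_T)$ is fixed in advance. The algorithm may be randomized. It knows $T$, $G$, $M$ and, unless stated otherwise, $\K$. A \emph{window} is a nonempty interval of $\T$.

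\subsection{Regret Analysis}

For a measurable map $\phi:\K\to\K$ and a window $J$, let
\[
\Reg_J(\phi)\triangleq\sum_{t\in J}\ip{\nabla f_t(x_t)}{x_t-\phi(x_t)}.
\]
We consider two classes $\Phi$ of maps. The \emph{shifts} are $\phi_u(x)=\proj_\K(x+u)$ for $u\in\R^d$. In the notation of \cite{ADF}, $\Reg_J(\phi_u)=-\sum_{t\in J}\ip{D_u(x_t)}{\nabla f_t(x_t)}$, and calibration means that $\sup_u\Reg_\T(\phi_u)=o(T)$. The \emph{proximal maps} \cite{Cai25} are those with
\[
\phi(x)\in\arg\min_{z\in\K}\left\{\psi(z)+\tfrac12\|z-x\|^2\right\}
\]
for some proper lower semicontinuous $\psi$. They include the shifts and the projections onto closed convex subsets of $\K$, in particular the constant maps.

\begin{defn}[Regret profile]
For a given algorithm and class $\Phi$, let
\[
r_f(J)\triangleq\frac1{GM}\sup_{\phi\in\Phi}\E\Reg_J(\phi),\qquad
r(J)\triangleq\sup_f r_f(J),\qquad
R(I)\triangleq\max_{J\subseteq I}r(J).
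\]
The expectation is over the randomness of the algorithm, and the maximum is over windows. We call $R$ the \emph{profile} of the algorithm.
\end{defn}

Thus $R(I)$ is the worst regret that can occur within $I$, as in the adaptive regret of \cite{HS}. We always have $0\le r_f(J)\le|J|$. Taking the supremum over $\phi$ outside the expectation makes our lower bounds stronger. Our upper bounds are deterministic.

\subsection{Proposed Algorithm}

\begin{defn}[Block cost]
Let $\cP$ be a partition of $\T$ into intervals, called blocks. For a window $I$, let $L(I)=\max_{P\in\cP}|I\cap P|$, and let $N(I)$ be the number of blocks that meet $I$. The block cost of $I$ is
\[
B_\cP(I)\triangleq L(I)+N(I).
\]
\end{defn}

\begin{defn}[Block gradient descent]
Given $\cP$, keep an iterate $z_k\in\K$ with step size $\eta_k=M/(2^kG)$ for each integer $0\le k\le\log_2T$. The initial values are arbitrary. If round $t$ lies in a block $P$ with $2^k\le|P|<2^{k+1}$, play $x_t=z_k$ and update
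\[
z_k\leftarrow\proj_\K\bigl(z_k-\eta_k\nabla f_t(z_k)\bigr).
\]
The other iterates do not change.
\end{defn}

Each round uses one gradient and one projection. When all blocks have the same length, this is online gradient descent \cite{Zin} with a constant step size.

\section{Bound Analysis}

Our upper bound holds on every feasible set. The matching lower bound holds in each of the following cases, where $C$ is a sufficiently large absolute constant.
\begin{itemize}
\item[(a)] $\Phi$ is the class of shifts, and $\K=\{X\succeq0:\operatorname{tr}X=1\}$ is the set of real density matrices of some order at least $2T$, with the Frobenius norm.
\item[(b)] $\Phi$ is the class of proximal maps, or only the projections onto closed convex subsets, and $\K$ is a Euclidean ball of dimension $d\ge C\log T$.
\item[(c)] $\Phi$ is the class of shifts, $d\ge C\log T$, and $\K$ is the convex body $\K_d$ defined in \eqref{eq:Kd}, which depends only on $d$.
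\item[(d)] $\Phi$ is the class of shifts with $\|u\|\le M$. The algorithm must handle every compact convex $\K\subset\R^d$ of diameter at most $M$, and accesses $\K$ through at most $Q$ calls to $\proj_\K$, where $d\ge C\log(T+Q)$. Here $\K$ is part of the instance.
\end{itemize}
The two theorems below are proved in Section~\ref{sec:app}.

\begin{thm}\label{thm:main}
\emph{(i)} For every $\K$ and every partition $\cP$, block gradient descent satisfies
\[
\Reg_I(\phi)\le3GM\,B_\cP(I)
\]
for all instances, all windows $I$ and all proximal maps $\phi$.

\emph{(ii)} There is an absolute constant $c>0$ such that, in each of the cases (a)--(d), every algorithm has a partition $\cP$ with
\[
R(I)\ge c\,B_\cP(I)\qquad\text{for all windows }I.
\]
\end{thm}

Since $B_\cP$ is monotone under inclusion, block gradient descent has profile at most $3B_\cP$. Hence every algorithm is matched by block gradient descent within the factor $3/c$, on all windows simultaneously. Part (ii) comes from the following inequality.

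\begin{thm}\label{thm:cost}
Let $c_0=10^{-6}$. In each of the cases (a)--(d), let $J_1,\dots,J_m$ be disjoint windows contained in a window $I$. For every algorithm there is an instance $f$, whose losses vanish outside $J_1\cup\dots\cup J_m$, such that
\[
r_f(I)+\sum_{j=1}^m\frac{r_f(J_j)}{|J_j|}\ \ge\ c_0m .
\]
\end{thm}

The hard instance is a forecasting problem with squared error, in which the outcomes have a new mean $\mu_j$ during each $J_j$. A forecaster with small regret on $J_j$ must move close to $\mu_j$, but the noise prevents it from locating $\mu_j$ more precisely than $|J_j|^{-1/2}$. Consider the correction that projects every forecast onto the convex hull of all the true means. It never hurts in expectation, wherever the forecaster goes. We place the means so that this hull is thin in the directions of uncertainty. The correction then gains about $1/|J_j|$ per round, which is a constant per window. The boundary of $\K$ turns this projection into a shift, because long shifts approximate projections onto faces.

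In cases (a)--(c) the proof gives two further facts; see \eqref{eq:key}.

First, the windows $J_j$ are tested only against constant maps. Take $|J_j|$ to be a large multiple of $\log T$. Then any algorithm with \emph{ordinary} regret $O(GM\sqrt{|J|\log T})$ on all windows $J$, such as that of \cite{JOWW}, has $r(\T)=\Omega(T/\log T)$.

Second, the inequality remains true if $\Reg_J(\phi)$ is replaced by the actual improvement $\sum_{t\in J}[f_t(x_t)-f_t(\phi(x_t))]$. Tile $\T$ by windows of length about $\sqrt T$. Then some window has regret $\Omega(GM\sqrt T)$ even when all losses are squared errors. In case (b), ordinary adaptive regret for such losses is polylogarithmic \cite{HS}.

We now apply the theorems in three scenarios.

\subsection{Scenario 1: the guarantee depends only on $w$}

Let $R_w=\max_{|I|\le w}R(I)$. By Lemma~\ref{lem:gd}, gradient descent with the constant step size $M/(nG)$ has $R_w\le\min\{w,\,n+w/n\}$ for all $w$.

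\begin{cor}\label{cor:length}
In cases (a)--(d), every algorithm has an $n\in\{1,\dots,T\}$ such that
\[
R_w\ge c\min\{w,\ n+w/n\}\qquad\text{for all }w\le T.
\]
The infimum of the numbers $A$ for which some algorithm has $R_w\le A\sqrt w$ for all $w\le T$ is $\Theta(T^{1/6})$.
\end{cor}

\begin{proof}
Let $n$ be the length of a longest block in Theorem~\ref{thm:main}(ii). If $w\le n$, a window of length $w$ inside that block has block cost at least $w$. If $w>n$, a window of length $w$ containing that block has $L=n$ and $N\ge w/n$. This proves the first claim.

Suppose that $R_w\le A\sqrt w$ for all $w$. Taking $w=n$ and $w=T$ gives $A\ge c\sqrt n$ and $A\ge c\sqrt T/n$, so $A^3\ge c^3\sqrt T$. Conversely, $\min\{w,n+w/n\}\le(\sqrt n+\sqrt T/n)\sqrt w$ for $w\le T$, and we take $n=\lceil T^{1/3}\rceil$.
\end{proof}

\subsection{Scenario 2: $w=t$ and constant $w$ together}

The regret $PR$ of \cite{ADF} sums squared window averages. To include boundary points, we take the supremum over shifts before squaring, as in their calibration condition. With $W_t=(t-w,t]\cap\T$, the constant and growing windows give
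\[
PR_w\triangleq\sup_f\sum_{t=1}^T\left(\frac{r_f(W_t)}{w}\right)^2,\qquad
PR_{\rm grow}\triangleq\sup_f\sum_{t=1}^T\left(\frac{r_f([1,t])}{t}\right)^2 .
\]
Both are at most $T$. For step sizes of order $1/\sqrt t$, the bounds in \cite{ADF} have orders $T^2/w^2$ and $\log T$, respectively. The first is trivial for $w\le\sqrt T$. We show that no other algorithm avoids this.

\begin{cor}
In cases (a)--(c), every algorithm and every $w\le T/2$ satisfy
\[
PR_w+w^2PR_{\rm grow}\ge c_0^3\,T/512 .
\]
In particular, $PR_{\rm grow}=O(\log T)$ forces $PR_w=\Omega(T)$ whenever $w=o(\sqrt{T/\log T})$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:cost} with $m=\lfloor T/(2w)\rfloor\ge T/(4w)$, $J_j=W_{jw}$ and $I=[1,mw]$. Put $Z_j=r_f(J_j)/w\in[0,1]$.

Suppose that $r_f(I)\ge c_0m/2$. The losses vanish after $I$, so $r_f([1,t])=r_f(I)$ for at least $T/2$ values of $t$. Hence $PR_{\rm grow}\ge c_0^2T/(128w^2)$.

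Otherwise $\sum_jZ_j\ge c_0m/2$. Sliding a window by one round changes $r_f$ by at most $2$. So $r_f(W_{jw+i})\ge wZ_j/2$ for all integers $0\le i\le wZ_j/4$, and these windows are distinct. By Jensen's inequality, $PR_w\ge\frac w{16}\sum_jZ_j^3\ge c_0^3T/512$.
\end{proof}

This trade-off has the right order. Let $0<\epsilon<1$, $w\ge\epsilon^{-2}$ and $n=\lceil\epsilon w\rceil$, and use blocks of lengths $1,2,\dots,n,n,n,\dots$. Then $B_\cP(W_t)=O(n+w/n)$ and $B_\cP([1,t])=O(\sqrt t+t/n)$. Block gradient descent therefore has $PR_w=O(\epsilon^2T)$ and $PR_{\rm grow}=O(\log T+T/(\epsilon w)^2)$.

\subsection{Scenario 3: the bound may depend on $d$}

Cases (b) and (c) already exclude bounds of the form $\mathrm{poly}(d,\log T)\sqrt w$. Even an arbitrary dependence on $d$ does not help.

\begin{cor}
Fix $d\ge3$ and $0<\alpha<1$. Consider proximal maps on the ball of $\R^d$, or shifts on $\K_{d+2}$. Suppose that for each $T$ some algorithm has $R_w\le T^{o(1)}w^\alpha$ for all $w\le T$. Then
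\[
(d-2)(1-\alpha)^2\le4\alpha .
\]
Thus $\alpha=1/2$ is impossible for $d\ge11$, and in general $\alpha\ge1-2/\sqrt{d-2}$.
\end{cor}

\begin{proof}
Fix $0<\gamma<(1-\alpha)/2$, let $n\to\infty$, and put $h=n^{-\gamma}$. By the volume bound for packings, $\R^{d-1}$ contains $m=\Theta_d(h^{-(d-2)/2})$ unit vectors with pairwise inner products at most $1-h$. Let $T=mn$ and tile $\T$ by $m$ windows of length $n$. Lemma~\ref{lem:ball} applies with $\ell=1$, so \eqref{eq:key} holds with $\rho=h/5$. The reduction for case (c) works in every dimension. In both settings we obtain
\[
R_T+h^{-2}\,m\,R_n/n=\Omega(m).
\]
The second term is at most $m\,n^{2\gamma+\alpha-1+o(1)}=o(m)$. Hence $m\le(mn)^{\alpha+o(1)}$, which gives $(1-\alpha)\gamma(d-2)/2\le\alpha$. Now let $\gamma\to(1-\alpha)/2$.
\end{proof}

For bounded shifts the obstacle is computational. The next proposition is a standard combination of the fixed-point reduction of \cite{GGM} with interval regret for experts, in the manner of \cite{BM}. We include it for comparison with case (d).

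\begin{prop}
For shifts with $\|u\|\le M$, there is an algorithm that makes $T^{O(d)}$ calls to $\proj_\K$ and has $R_w=O(\sqrt{dw\log T})$ for all $w\le T$.
\end{prop}

\begin{proof}
Take an $(M/T)$-net $U$ of the ball of radius $M$, with $|U|\le(3T)^d$. For $|U|$ experts with losses in $[-1,1]$, there is an algorithm whose mixtures $q_t$ have regret $O(\sqrt{|J|\log(|U|T)})$ on every window $J$ \cite{JOWW}.

The map $\Psi_t=\sum_uq_t(u)\phi_u$ is firmly nonexpansive and has a fixed point in $\K$. The squared steps of its iterates therefore sum to at most $M^2$. Within $T^2$ iterations we find a point $x_t$ with $\|\Psi_t(x_t)-x_t\|\le M/T$, and we play it. Give expert $u$ the loss $\ip{\nabla f_t(x_t)}{\phi_u(x_t)-x_t}/(GM)$. The mixture has loss at least $-1/T$, so $\Reg_J(\phi_u)/(GM)=O(\sqrt{d|J|\log T})$ for $u\in U$. Passing from $U$ to all $\|u\|\le M$ adds at most $1$.
\end{proof}

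In dimension $d=\lceil\log^2T\rceil$, strong adaptivity for bounded shifts is therefore possible at a polylogarithmic price. By case (d), every algorithm that uses polynomially many projections pays $\Omega(T^{1/6})$, and is matched by gradient descent.

\section{Conclusion}

We determined, up to constants, all the sliding-window guarantees that can be achieved on general convex sets for the local regret of \cite{ADF} and for proximal regret. Choosing such a guarantee amounts to choosing a partition of time, and gradient descent then attains it. The conflict between short and long windows in the analysis of gradient descent is thus shared by every algorithm. These are worst-case statements, and they leave room for improvement on benign data or on particular feasible sets. We have not determined the best exponent $\alpha$ in a fixed dimension, or which feasible sets admit efficient strongly adaptive algorithms for shifts.

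\section{Appendix}\label{sec:app}

The first lemma and its proof are from \cite{Cai25}. Versions for shifts appear in \cite{ADF,Cai24}.

\begin{lemma}\label{lem:gd}
Over any $n$ consecutive updates of projected gradient descent with step size $\eta$, the regret against any proximal map is at most $M^2/(2\eta)+\eta G^2n/2$.
\end{lemma}

\begin{proof}
Let $V(x)=\min_{z\in\K}\{\psi(z)+\frac12\|z-x\|^2\}$. On $\K$ we have $\min\psi\le V\le\min\psi+M^2/2$. If $p=\phi(x)$ and $x'=\proj_\K(x-\eta g)$, then
\[
V(x')\le\psi(p)+\tfrac12\|p-x+\eta g\|^2=V(x)-\eta\ip{g}{x-p}+\tfrac12\eta^2\|g\|^2 .
\]
Sum over the updates and divide by $\eta$.
\end{proof}

For the lower bound, fix disjoint windows $J_1,\dots,J_m$ with lengths $n_j=|J_j|$.

\begin{defn}
Let $X$ be a convex subset of the unit ball of a Euclidean space. A \emph{$\rho$-separated family} in $X$ consists of points $\mu_j^+,\mu_j^-\in X$ for $j\le m$, and closed convex sets $C_\sigma\subseteq X$ for $\sigma\in\{\pm1\}^m$, such that:
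\begin{enumerate}
\item $\beta_j\triangleq\frac12\|\mu_j^+-\mu_j^-\|$ lies between $1/(8\sqrt{n_j})$ and $1/(4\sqrt{n_j})$;
\item $\mu_j^{\sigma_j}\in C_\sigma$ for all $j$ and $\sigma$;
\item if $\sigma$ and $\sigma'$ differ exactly in coordinate $j$, and $x\in X$ satisfies $\|x-\mu_j^+\|\le\rho$, then $\max\{\dist(x,C_\sigma),\dist(x,C_{\sigma'})\}\ge\beta_j/4$.
\end{enumerate}
\end{defn}

Such a family defines a random instance. Draw $\sigma$ uniformly and write $\mu_j=\mu_j^{\sigma_j}$. Given $\sigma$, draw independent signs $\xi_t$, with mean $\sigma_j\beta_j$ for $t\in J_j$. For $t\in J_j$ set
\[
y_t=\frac{\mu_j^++\mu_j^-}2+\xi_t\,\frac{\mu_j^+-\mu_j^-}{2\beta_j},\qquad f_t(x)=\tfrac12\|x-y_t\|^2 ,
\]
and set $f_t=0$ in all other rounds. Then $\E[y_t\mid\sigma]=\mu_j$ for $t\in J_j$, and $\|\nabla f_t\|\le3$ on the unit ball. From now on expectations include the instance.

\begin{lemma}\label{lem:test}
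Let each $x_t\in X$ be a function of $f_1,\dots,f_{t-1}$ and of an independent random seed. Put $\Delta_t=\min\{\dist(x_t,C_\sigma),1/16\}$. Then
\[
1024\sum_{j}\sum_{t\in J_j}\E\Delta_t^2+\frac1{\rho^2}\sum_j\frac1{n_j}\sum_{t\in J_j}\E\|x_t-\mu_j\|^2\ \ge\ \frac m3 .
\]
\end{lemma}

\begin{proof}
Fix $j$ and $t\in J_j$, and condition on all coordinates of $\sigma$ except $\sigma_j$. Let $\PP_\pm$ be the joint law of the losses and the seed when $\sigma_j=\pm1$, and let $C_\pm$ be the corresponding sets $C_\sigma$. Only the signs $\xi_s$ with $s\in J_j$ depend on $\sigma_j$. Since $\beta_j\le1/4$,
\[
\mathrm{KL}(\PP_+\|\PP_-)=n_j\beta_j\log\frac{1+\beta_j}{1-\beta_j}\le3n_j\beta_j^2\le\frac3{16}.
\]
By Pinsker's inequality, the total variation distance is at most $\sqrt{3/32}<1/3$. By property 3, the two sets
\[
E_\pm=\{x\in X:\ \|x-\mu_j^\pm\|\le\rho,\ \dist(x,C_\pm)<\beta_j/4\}
\]
are disjoint. Hence $\PP_+(x_t\in E_+)+\PP_-(x_t\in E_-)\le4/3$. Averaging over $\sigma$ gives
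\[
\PP\bigl(\dist(x_t,C_\sigma)\ge\beta_j/4\bigr)+\PP\bigl(\|x_t-\mu_j\|>\rho\bigr)\ge1/3 .
\]
We have $1/(32\sqrt{n_j})\le\beta_j/4\le1/16$. Markov's inequality therefore bounds the first probability by $1024\,n_j\E\Delta_t^2$ and the second by $\rho^{-2}\E\|x_t-\mu_j\|^2$. Divide by $n_j$ and sum over $t$ and $j$.
\end{proof}

The next two lemmas construct separated families.

\begin{lemma}\label{lem:ball}
Let $0<h\le1/2$, and suppose that $n_j\ge1/(4h^2)$ for all $j$. Let $p_1,\dots,p_m\in\R^k$ be unit vectors with $\ip{p_i}{p_j}\le1-h$ for $i\ne j$. Let $\beta_j$ be the power of two in $(1/(8\sqrt{n_j}),1/(4\sqrt{n_j})]$, and suppose that these numbers take $\ell$ distinct values. Then the unit ball of $\R^{k+\ell}$ contains an $(h/5)$-separated family whose points $\mu_j^\pm$ are unit vectors.
\end{lemma}

\begin{proof}
Write points as $(p,s)\in\R^k\times\R^\ell$, and index the coordinates of $s$ by the distinct values of $\beta_j$. With $q_j=(1-\beta_j^2)^{1/2}$, define
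\[
\mu_j^\pm=(q_jp_j,\ \pm\beta_je_{\beta_j}),\qquad C_\sigma=\conv\{\mu_1^{\sigma_1},\dots,\mu_m^{\sigma_m}\}.
\]
Properties 1 and 2 are immediate. For property 3, fix $j$ and consider the affine functions
\[
\Lambda^\pm(p,s)=\beta_j\left(1+\frac5{2h}\bigl(\ip p{p_j}-q_j\bigr)\right)\mp s_{\beta_j}.
\]
Since $\beta_j\le h/2$, their Lipschitz constants are at most $\sqrt{1+25/16}<2$. Also $q_j\ge1-\beta_j^2\ge1-h/8$.

We have $\Lambda^+(\mu_j^+)=\Lambda^-(\mu_j^-)=0$. At any point $\mu_i^\pm$ with $i\ne j$, we have $\ip p{p_j}-q_j\le-7h/8$ and $|s_{\beta_j}|\le\beta_j$. There both functions are at most $\beta_j(2-35/16)<0$. Thus $\Lambda^{\sigma_j}\le0$ on $C_\sigma$ for every $\sigma$.

If $x=(p,s)$ satisfies $\|x-\mu_j^+\|\le h/5$, then $\ip p{p_j}-q_j\ge-h/5$, and so $\Lambda^+(x)+\Lambda^-(x)\ge\beta_j$. One of the two values is at least $\beta_j/2$. The distance from $x$ to the corresponding set is then at least $\beta_j/4$.
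\end{proof}

An \emph{exposed face} of $\K$ is the set of maximizers of a linear function on $\K$.

\begin{lemma}\label{lem:density}
The density matrices of any order at least $2m$ contain a $(1/10)$-separated family in which every $C_\sigma$ and every $\{\mu_j^\pm\}$ is an exposed face.
\end{lemma}

\begin{proof}
Density matrices have Frobenius norm at most $1$. Take orthonormal vectors $a_1,b_1,\dots,a_m,b_m$. Let $\beta_j=1/(4\sqrt{n_j})$, and choose $\theta_j\in(0,\pi/4)$ with $\sqrt2\sin\theta_j\cos\theta_j=\beta_j$. Put
\[
v_j^\pm=\cos\theta_j\,a_j\pm\sin\theta_j\,b_j,\qquad \mu_j^\pm=v_j^\pm(v_j^\pm)^\top .
\]
Then $\|\mu_j^+-\mu_j^-\|=2\beta_j$. Let $C_\sigma$ consist of the density matrices whose range lies in $S_\sigma=\operatorname{span}\{v_j^{\sigma_j}:j\le m\}$. This set is exposed by the orthogonal projector onto $S_\sigma$, and $\{\mu_j^\pm\}$ is exposed by $\mu_j^\pm$. Properties 1 and 2 hold.

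The unit vector $w_j^\pm=\sin\theta_j\,a_j\mp\cos\theta_j\,b_j$ is orthogonal to $S_\sigma$ when $\sigma_j=\pm1$. Hence $\dist(Y,C_\sigma)\ge\|Yw_j^{\sigma_j}\|$ for every density matrix $Y$. If $\|Y-\mu_j^+\|\le1/10$, then $\|Ya_j\|\ge\cos\theta_j-1/10\ge\frac12\cos\theta_j$. Since $w_j^++w_j^-=2\sin\theta_j\,a_j$,
\[
\max\{\|Yw_j^+\|,\|Yw_j^-\|\}\ge\sin\theta_j\,\|Ya_j\|\ge\beta_j/(2\sqrt2).
\]
This gives property 3.
\end{proof}

The last two lemmas turn projections into shifts. The first uses long shifts. The second uses a bounded shift and a small cut in the feasible set.

\begin{lemma}\label{lem:face}
Let $F$ be the face of $\K$ exposed by $v$. Then $\proj_\K(x+sv)\to\proj_F(x)$ as $s\to\infty$.
\end{lemma}

\begin{proof}
The point $z_s=\proj_\K(x+sv)$ minimizes $\frac12\|z-x\|^2-s\ip vz$ over $\K$. Comparing it with $z^*=\proj_F(x)$ gives
\[
0\le s\ip v{z^*-z_s}\le\tfrac12\|z^*-x\|^2-\tfrac12\|z_s-x\|^2 .
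\]
So every limit point of $z_s$ lies in $F$ and is no farther from $x$ than $z^*$ is. It must equal $z^*$.
\end{proof}

\begin{lemma}\label{lem:cap}
Let $\Ball$ and $\Ball'$ be unit balls, where $\Ball'$ has dimension at least two. Let $S\subseteq\Ball$ be nonempty, closed and convex, and let $v\in\Ball'$ be a unit vector. The compact convex set
\[
\K(S,v)=\left\{(x,z)\in\Ball\times\Ball':\ \ip zv\le\tfrac12-\tfrac18\dist(x,S)\right\}
\]
contains every $(x,z)\in\Ball\times\Ball'$ with $\ip zv\le1/4$. For $(x,z)\in\K(S,v)$, let $(x',z')$ be the projection of $(x,z+\frac52v)$ onto $\K(S,v)$. Then $x'$ lies on the segment from $x$ to $\proj_S(x)$, and $\|x-x'\|\ge\min\{\dist(x,S),1/16\}$.
\end{lemma}

\begin{proof}
The first claim holds because $\dist(x,S)\le2$. Write $z+\frac52v=av+z_\perp$ with $z_\perp\perp v$, so that $a\ge3/2$ and $\|z_\perp\|\le1$. Half the squared distance from this point to the slice $\{z'\in\Ball':\ip{z'}v=b\}$ is
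\[
H(b)=\tfrac12(a-b)^2+\tfrac12\left(\|z_\perp\|-\sqrt{1-b^2}\right)_+^2 .
\]
For $-1<b\le1/2$,
\[
H'(b)=-(a-b)+\left(\|z_\perp\|-\sqrt{1-b^2}\right)_+\frac b{\sqrt{1-b^2}}\le-1+\frac{1-\sqrt3/2}{\sqrt3}<-\frac12 .
\]
Minimizing first over $z'$, we find that $x'$ minimizes $\frac12\|x'-x\|^2+\Theta(\dist(x',S))$ over $\Ball$. Here $\Theta(\delta)=H(\frac12-\frac\delta8)$ is increasing on $[0,2]$, with slope at least $1/16$.

Let $\delta=\dist(x,S)$ and $\tau=\|x'-x\|$. We have $\tau\le\delta$, since otherwise $\proj_S(x)$ would be a better point. Among the points at distance $\tau$ from $x$, the distance to $S$ has minimum $\delta-\tau$, attained only on the segment from $x$ to $\proj_S(x)$. So $x'$ lies on this segment, and $\tau$ minimizes $\tau^2/2+\Theta(\delta-\tau)$ on $[0,\delta]$. The derivative of this function is at most $\tau-1/16$. Hence $\tau\ge\min\{\delta,1/16\}$.
\end{proof}

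\noindent\textbf{Proof of Theorem~\ref{thm:cost}.}
The quantities $r_f$ are invariant under rescaling the feasible set and the losses. We take $G=3$ and use feasible sets with $M\le2\sqrt2$, so that $GM\le9$. We will use the cap bound
\begin{equation}\label{eq:capbound}
\PP(\ip vz\ge a)\le e^{-ka^2/2},
\end{equation}
which holds for a uniform unit vector $v\in\R^k$, $\|z\|\le1$ and $0<a\le1/2$ \cite{Ball}.

Consider the random instance of a $\rho$-separated family. Given $\sigma$, the outcome $y_t$ with $t\in J_j$ is independent of $x_t$ and has mean $\mu_j$. For any map $\phi$ determined by $\sigma$, it follows that
\begin{equation}\label{eq:mean}
\E\ip{\nabla f_t(x_t)}{x_t-\phi(x_t)}=\E\ip{x_t-\mu_j}{x_t-\phi(x_t)}.
\end{equation}
If $S$ is closed and convex and $\mu\in S$, then $\ip{\proj_S(x)-\mu}{x-\proj_S(x)}\ge0$. Therefore
\begin{equation}\label{eq:proj}
\ip{x-\mu}{x-\proj_S(x)}\ge\dist(x,S)^2 .
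\end{equation}
Apply this with $S=C_\sigma$ on $I$ and with $S=\{\mu_j\}$ on $J_j$. Lemma~\ref{lem:test} yields
\begin{equation}\label{eq:key}
1024\,\E\Reg_I(\proj_{C_\sigma})+\frac1{\rho^2}\sum_{j=1}^m\frac{\E\Reg_{J_j}(\proj_{\{\mu_j\}})}{n_j}\ \ge\ \frac m3 .
\end{equation}
For the actual improvement in loss, the same inequality holds with $m/6$ on the right, because $\|x-\mu\|^2-\|\proj_S(x)-\mu\|^2\ge\dist(x,S)^2$.

In cases (a)--(c) we give a family with $\rho=1/10$. We also check that, for each fixed instance, the maps in \eqref{eq:key} have expected regret at most $9r_f$. Then $r_f(I)+\sum_jr_f(J_j)/n_j$ has mean at least $m/(27\cdot1024)\ge c_0m$, and some instance is at least as large as the mean.

\medskip\noindent\emph{Case (a).} Use Lemma~\ref{lem:density}. By Lemma~\ref{lem:face}, the maps in \eqref{eq:key} are pointwise limits of shifts. Bounded convergence gives the required bound.

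\medskip\noindent\emph{Case (b).} Use Lemma~\ref{lem:ball} with $h=1/2$, which allows all lengths $n_j\ge1$. We have $\ell\le2+\log_2T$. By \eqref{eq:capbound}, greedy selection gives at least $e^{k/8}$ unit vectors in $\R^k$ with pairwise inner products at most $1/2$. For $k=d-\ell$ and large $C$, this number is at least $T\ge m$. The maps in \eqref{eq:key} belong to $\Phi$.

\medskip\noindent\emph{Case (c).} Let $\Ball$ be the unit ball of $\R^{d-2}$, and let $A_1,A_2,\dots$ enumerate the nonempty polytopes with rational vertices in $\Ball$. Put $v_i=(\cos\frac1i,\sin\frac1i)$, $A_\infty=\Ball$ and $v_\infty=(1,0)$. Define
\begin{equation}\label{eq:Kd}
\K_d=\conv\bigcup_{1\le i\le\infty}A_i\times\{v_i\}.
\end{equation}
The union is compact, so $\K_d$ is compact. The $v_i$ are distinct unit vectors, so $(0,v_i)$ exposes the face $A_i\times\{v_i\}$. The projection onto this face is $(x,z)\mapsto(\proj_{A_i}(x),v_i)$.

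Use the family of case (b) in $\Ball$, with losses that depend only on the first component. Inequality \eqref{eq:key} applies to the first components of the forecasts. By Lemma~\ref{lem:face}, their expected regret against each $\proj_{A_i}$ is at most $9r_f$. Every nonempty closed convex subset of $\Ball$ is a Hausdorff limit of sets $A_i$, and the projections then converge pointwise. The bound therefore extends to the maps in \eqref{eq:key}.

\medskip\noindent\emph{Case (d).} Let $\Ball$ and $\Ball'$ be the unit balls of dimensions $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Put $\K^0=\Ball\times\Ball'$ and $M=2\sqrt2$. Use the family of case (b) in $\Ball$, again with losses that depend only on the first component. Draw an independent uniform unit vector $v\in\Ball'$, and let $\K^1=\K(C_\sigma,v)\subseteq\K^0$ be the set of Lemma~\ref{lem:cap}. Run the algorithm on $\K^0$ and on $\K^1$ with the same losses and the same seed. Superscripts indicate the run, and $x_t^0,x_t^1$ denote first components.

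On $\K^0$, use the shift $(\mu_j,0)$. It sends $x$ to $x'=(x+\mu_j)/\lambda$, where $\lambda=\max\{1,\|x+\mu_j\|\}\le2$. Since $\|\mu_j\|=1$,
\[
\ip{x-\mu_j}{x-x'}=\tfrac12\|x-\mu_j\|^2+(1-\|x\|^2)\left(\tfrac1\lambda-\tfrac12\right)\ge\tfrac12\|x-\mu_j\|^2 .
\]
By \eqref{eq:mean}, $\sum_{t\in J_j}\E\|x_t^0-\mu_j\|^2\le18\,\E r_f^0(J_j)$.

On $\K^1$, use the shift $(0,\frac52v)$, whose length is less than $M$. By Lemma~\ref{lem:cap} and \eqref{eq:proj}, it sends $x$ to a point $x'$ with
\[
\ip{x-\mu_j}{x-x'}\ge\|x-x'\|\dist(x,C_\sigma)\ge\min\{\dist(x,C_\sigma),1/16\}^2
\]
for every $j$. Identity \eqref{eq:mean} still holds after conditioning on $(\sigma,v)$, even if the oracle reveals these variables. Thus $\sum_j\sum_{t\in J_j}\E(\Delta_t^1)^2\le9\,\E r_f^1(I)$.

It remains to compare the two runs. The run on $\K^0$ is independent of $v$. By \eqref{eq:capbound}, all its oracle answers $(x,z)$ satisfy $\ip zv\le1/4$, except with probability at most $Qe^{-d/64}$. This probability is at most $1/(24T)$ when $C$ is large. Such answers lie in $\K^1\subseteq\K^0$, so they are also the correct projections onto $\K^1$, and the two runs coincide. Since $\Delta_t^2\le1/256$,
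\[
1024\sum_j\sum_{t\in J_j}\E(\Delta_t^0)^2\le1024\sum_j\sum_{t\in J_j}\E(\Delta_t^1)^2+\frac16 .
\]
Lemma~\ref{lem:test} applies to the run on $\K^0$, because $\K^0$ does not depend on $\sigma$. Combining the estimates gives
\[
9216\,\E r_f^1(I)+1800\sum_j\frac{\E r_f^0(J_j)}{n_j}\ge\frac m3-\frac16\ge\frac m6 .
\]
One of the two terms is at least $m/12$. Since $r_f\ge0$ and $1/(12\cdot9216)>c_0$, some instance on $\K^0$ or on $\K^1$ satisfies the claim. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
(i) Fix $I$ and write $L=L(I)$ and $N=N(I)$. At most two blocks meet $I$ without being contained in it. A single round contributes at most $GM$, so these blocks contribute at most $2GML$.

Let $N_k$ be the number of blocks $P\subseteq I$ with $2^k\le|P|<2^{k+1}$. Their rounds are consecutive updates of $z_k$, and there are at most $2^{k+1}N_k$ of them. By Lemma~\ref{lem:gd}, they contribute at most
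\[
\frac{M^2}{2\eta_k}+\eta_kG^22^kN_k=GM\left(2^{k-1}+N_k\right).
\]
Only the values of $k$ with $2^k\le L$ occur, so these contributions sum to at most $GM(L+N)$. In total, $\Reg_I(\phi)\le GM(3L+N)$.

\medskip
(ii) Call a window $J$ \emph{controlled} if $r(J)\le c_0|J|/2$. By Theorem~\ref{thm:cost}, a window $I$ that contains $m$ disjoint controlled windows has $r(I)\ge c_0m/2$. Build $\cP$ by scanning $\T$ from left to right, and close the current block as soon as it contains a controlled window. Any remaining rounds form the last block.

Let $I$ be any window, with $L=L(I)$ and $N=N(I)$. Apart from the first and the last, the blocks that meet $I$ lie inside $I$, and each of them contains a controlled window. Hence
\[
R(I)\ge c_0(N-2)/2 .
\]
Next, remove the last round from an intersection $I\cap P$ of length $L$. If anything remains, it is a window that is not controlled, since otherwise $P$ would have been closed earlier. Hence
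\[
R(I)\ge c_0(L-1)/2 .
\]
Finally, Theorem~\ref{thm:cost}, with $m=1$ and both windows equal to a single round of $I$, gives $R(I)\ge c_0/2$. Adding these three bounds with weights $1$, $1$ and $3$ yields $5R(I)\ge c_0(L+N)/2$. The theorem follows with $c=c_0/10$. \qed

\end{document}
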